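# Endogenous Treatment Effect Estimation with More Invalid Instruments than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an endogenous treatment effect when the number $L$ of candidate instruments exceeds the sample size $n$ and all of them may be invalid. The direct effects are linear, with known bounds on their Euclidean norm and on second moments. No sparsity is assumed, and the law of the instruments is unknown. Fix a small set $X$ of instruments, such as the relevant ones, and call the regression on $X$ of a linear combination of instruments a *profile*. We give a closed-form confidence interval that is valid in finite samples for every such design. For $L\ge n^{1+c}$, under boundedness conditions, we find the order of the shortest length that a valid interval can have over any closed, symmetric, convex class of profiles. It is a modulus of continuity at the effective sample size $n/\sqrt L$. It tends to zero if and only if $L=o(n^2)$ and the first stage lies outside the span of the profiles. When that span is unknown but finite dimensional, under an eigenvalue gap and moment conditions, a split-sample IV estimator is asymptotically normal for $L=o(n^2)$ and has the minimax rate $n^{-1/2}+\sqrt L/n$.

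## 1 Introduction

An instrumental variable (IV) must move the treatment and must have no other connection with the outcome. In a long list of candidates, most will fail the first requirement and many may fail the second. Fan and Wu (2020) combine a nonparametric additive first stage with linear direct effects. Their model allows $L>n$ and almost $L/2$ invalid instruments, but their theory assumes $\lim\log L/\log n<1$ and relies on finding every invalid instrument. This leaves open what can be learned when the invalid instruments outnumber the observations, so that their effects can be neither selected nor estimated.

One strand of the literature treats invalid instruments by selection or projection. Kang et al. (2016) and Guo et al. (2018) use majority or plurality rules, and the high-dimensional theory of the latter needs sparse coefficients. Lin et al. (2024) assume $L<n$. So do Kolesár et al. (2015), who allow dense direct effects orthogonal to the first stage. Guo, Zheng and Bühlmann (2022) let all instruments be invalid and identify the effect from the curvature of the first stage, as we do. They project out a basis for the direct effects, which leaves nothing once that basis has rank $n$.

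A second strand concerns dense regression with an unknown design covariance. For Gaussian designs, Bradic, Fan and Zhu (2022) show that inference on one coefficient depends on the sparsity of the precision matrix. Verzelen and Gassiat (2018) and Kong and Valiant (2018) show that the explained variance cannot be estimated consistently in dimension $n^{1+c}$. Armstrong, Kolesár and Kwon (2020) give intervals under a norm bound on nuisance coefficients. Their coverage is conditional on the regressors, and under a Euclidean bound the conditional worst-case bias does not vanish when $L\gg n$.

We show that a nonlinear first stage can move the limit from about $n$ invalid instruments to $n^2$. The direct effects bias an instrument $W(X)$ only through the vector $E[W(X)Z]\in\mathbb R^L$. That vector cannot be estimated when $L\gg n$. Its squared length can be, with error of order $\sqrt L/n$, and this is enough to find a function $W$ for which it is short. There are three main results.

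1. Theorem 3.1 gives an interval that is valid in finite samples under norm and second moment bounds alone. Corollary 3.1 removes the need to know the relevant instruments, at a logarithmic cost.
2. Theorem 3.2 gives matching upper and lower bounds on the length of valid intervals, for $L\ge n^{1+c}$ and bounded $X$, first stage and profiles. Corollary 3.2 deduces a necessary and sufficient condition for the length to vanish.
3. Theorem 3.3 gives a normal limit and the minimax rate under a rank condition with a gap. In that class, root-$n$ estimation is possible exactly when $L=O(n)$, and consistent estimation exactly when $L=o(n^2)$.

Several ingredients are borrowed. Profiles are the inverse regression curves of Li (1991). The U-statistic is of the type in Chen and Qin (2010), and $\sqrt L/n$ is the dense detection boundary of Ingster, Tsybakov and Verzelen (2010). The modulus of continuity comes from Donoho (1994) and Low (1997). Separating a treatment from a confounder by shape is familiar in spatial statistics (Paciorek, 2010). The estimator combines sample splitting (Angrist and Krueger, 1995) with instrumenting a proxy for a confounder (Miao, Geng and Tchetgen Tchetgen, 2018). The lower bound uses moment matching, as in Verzelen and Gassiat (2018) and Kong and Valiant (2018), and bidiagonalization, as in Dumitriu and Edelman (2002).

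Section 2 describes the model and the procedures, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The semidefinite order is $\preceq$. TV and KL denote total variation distance and Kullback–Leibler divergence. Constants $C$ do not depend on $n$ or $L$.

## 2 Model

### 2.1 Model Setting

We observe $n$ independent copies of $(Y,D,Z)$, with $Z\in\mathbb R^L$ and

$$Y=D\beta+Z^T\alpha+\varepsilon,\qquad E(\varepsilon\mid Z)=0. \tag{2.1}$$

The treatment $D$ may be correlated with $\varepsilon$. Instrument $j$ is invalid if $\alpha_j\ne0$, and this may hold for every $j$.

Write $Z=(X,Z^\circ)$, where $X$ has fixed dimension $s$ and may include a constant. Put $f(x)=E(D\mid X=x)$. In the model of Fan and Wu (2020), the natural choice of $X$ is the set of relevant instruments, and then $f$ is the additive first stage. The set may be selected on a separate sample, for example by the adaptive group Lasso of Huang, Horowitz and Wei (2010). Our results then apply conditionally on the selection. Additivity is not needed.

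**Definition 1.** The *profile* of $u\in\mathbb R^L$ is the function $x\mapsto E(Z^Tu\mid X=x)$.

By (2.1), $E(Y\mid X)$ equals $\beta f$ plus the profile of $\alpha$. Linear functions of $x$ are always profiles. The span of all profiles can be small even when the instruments are densely dependent, as two examples show.

* Let $Z=\Lambda F+v$, where $F\in\mathbb R^q$ has any law. Let $v$ be centered and independent of $F$, and either Gaussian with any covariance or made of independent coordinates. Then $E(v\mid F,X)$ is linear in $(F,X)$. All profiles therefore lie in the span of $x$ and $E(F\mid X=x)$.
* If $Z$ is a mixture of $q$ normal populations, the profiles are spanned by the posterior class probabilities given $X=x$ and their products with $x$.

In both examples the span is unknown.

### 2.2 Identification and Estimation

Let $b=(b_1(X),\dots,b_m(X))^T$ be a dictionary of functions, and let $b_{(i)}$ be its value at observation $i$. Define

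$$A=E(Zb^T),\qquad K=A^TA,\qquad d=E(bD),\qquad y=E(bY).$$

Then

$$y=\beta d+A^T\alpha,\qquad |w^TA^T\alpha|\le\|\alpha\|\,(w^TKw)^{1/2}\quad\text{for all }w\in\mathbb R^m.$$

Thus the $m\times m$ matrix $K$ bounds the bias of every instrument $w^Tb$. An unbiased estimator of $K$ is

$$\widehat K=\frac1{n(n-1)}\sum_{i\ne i'}(Z_i^TZ_{i'})\,b_{(i)}b_{(i')}^T .$$

Let $\hat d$ and $\hat y$ be the sample versions of $d$ and $y$. For a level $1-p$, and with $M$ as in Assumption 1 below, set

$$\eta=\frac{\sqrt L}{n},\qquad\lambda=\frac{14M^2\eta}{p},\qquad\Pi=\operatorname{diag}(1,2^2,\dots,m^2),\qquad\widehat V=2\widehat K+3\lambda\Pi .$$

The confidence interval is

$$\mathrm{CI}=\left\{t\in[-M,M]:\ (\hat y-t\hat d)^T\widehat V^{-1}(\hat y-t\hat d)\le2M^2\right\}. \tag{2.2}$$

If $\widehat V$ is not positive definite, we take $\mathrm{CI}=[-M,M]$.

When $A$ has rank $r<m$, the bias can be removed altogether. Take any $r$ linear combinations $Q$ of the instruments such that $E(bQ^T)$ has rank $r$. Then $E[b(Y-D\beta-Q^T\theta)]=0$ for some $\theta$, however poorly $Q$ predicts $Z^T\alpha$. This suggests the following estimator, with $\tau$ as in Assumption 3.

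**Algorithm 1.**

*Step 1.* On the first half of the sample, compute $\widehat K$ and the sample version $\widehat A$ of $A$. Let the columns of $U$ be orthonormal eigenvectors of $\widehat K$ for the eigenvalues above $\tau^2/2$. Put $\widehat\Gamma=\widehat AU$.

*Step 2.* On the remaining $n_2$ observations, form $Q_i=\widehat\Gamma^TZ_i$. Compute $\hat d$, $\hat y$ and $\widehat G=n_2^{-1}\sum_i b_{(i)}Q_i^T$. Let $(\hat\beta,\hat\theta)$ minimize $\|\hat y-\hat d\beta-\widehat G\theta\|$.

*Step 3.* Let $\widehat P$ project onto the orthogonal complement of the columns of $\widehat G$, and put $\hat w=\widehat P\hat d/\|\widehat P\hat d\|^2$. Report $\hat\beta=\hat w^T\hat y$ and

$$\widehat{\mathrm{se}}^{\,2}=n_2^{-2}\sum_i(\hat w^Tb_{(i)})^2\,(Y_i-D_i\hat\beta-Q_i^T\hat\theta)^2 .$$

## 3 Theoretical Properties

**Assumption 1.** For a known $M\ge1$, we have $|\beta|\le M$ and $\|\alpha\|\le M$. For each $k$,

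$$E(b_k^2ZZ^T)\preceq M^2I,\qquad E(b_k^2D^2)\le M^2,\qquad E(b_k^2\varepsilon^2)\le M^2 .$$

If $|b_k|\le1$, the displayed conditions follow from bounds on $ED^2$, $E\varepsilon^2$ and the largest eigenvalue of $E(ZZ^T)$.

**Lemma 3.1.** *Let Assumption 1 hold and $n\ge2$. If $m\le\sqrt L$, then with probability at least $1-p$, for all $w\in\mathbb R^m$,*

$$|w^T(\widehat K-K)w|\le\tfrac12w^TKw+\lambda w^T\Pi w,$$

$$|w^T(\hat d-d)|^2\le\lambda w^T\Pi w,\qquad|w^T(\hat y-\beta\hat d-A^T\alpha)|^2\le M^2\lambda w^T\Pi w .$$

*For fixed $m$ and any $L$, $\|\widehat K-K\|=O_p(n^{-1/2}+\eta)$.*

**Theorem 3.1.** *Let Assumption 1 hold, with $n\ge2$ and $m\le\sqrt L$. With probability at least $1-p$,*

$$\beta\in\mathrm{CI}\subset[\beta-\varrho,\ \beta+\varrho],\qquad\varrho=13M\left\{d^T(K+\lambda\Pi)^{-1}d\right\}^{-1/2}.$$

Coverage requires no condition on profiles or relevance. If $m$ is fixed and the projection of $d$ on the null space of $A$ is bounded away from zero, then $\varrho=O(L^{1/4}/\sqrt n)$.

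**Corollary 3.1.** *Attach to every set $S$ of $s$ instruments a dictionary that satisfies Assumption 1, with $m\le\sqrt L$. Split the sample into $q=\lceil8\log(L^s/p)\rceil$ blocks of size $\lfloor n/q\rfloor\ge2$. Compute (2.2) at level $3/4$ for each block and each $S$, and let $\varrho_S$ be the corresponding radius in Theorem 3.1. Keep the values that, for every $S$, lie in more than half of the intervals. With probability at least $1-p$, the resulting set contains $\beta$ and lies within $\min_S\varrho_S$ of it.*

Searching over all choices of $X$ thus multiplies $\eta$ by a factor of order $\log L$.

We next ask how short any valid interval can be.

**Assumption 2.**

(C1) $X$ has a fixed law $\mu$ with bounded support, and $E(XX^T)$ is nonsingular.

(C2) $|\beta|\le M$, $\|\alpha\|\le M$ and $E(ZZ^T)\succeq M^{-2}I$. Almost surely, $E(ZZ^T\mid X)\preceq M^2I$, $E(D^2\mid X)\le M^2$ and $E(\varepsilon^2\mid X)\le M^2$.

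Let $\mathcal P$ be the class of models (2.1) that satisfy Assumption 2. Fix a bounded function $f\neq0$. Fix a nonempty, closed, convex, symmetric set $\mathcal G\subset L^2(\mu)$ of functions bounded by one. Let $\mathcal P(\mathcal G)\subset\mathcal P$ consist of the models in which $E(D\mid X)=f(X)$ and

$$E(u^TZ^\circ\mid X=\cdot\,)\in\mathcal G\quad\text{whenever }\|u\|\le1 .$$

Put $\mathcal G^+=\{v^Tx+g(x):\|v\|\le1,\ g\in\mathcal G\}$, and define

$$\omega(z)=\sup\left\{t\in[0,1]:\ \|tf-g\|_\mu^2\le z\ \text{ for some }g\in\mathcal G^+\right\}.$$

Fix $p\in(0,1/4]$. We compare two quantities.

* $\mathcal E_n$ is the infimum of the $\ell$ for which some estimator is within $\ell$ of $\beta$ with probability at least $1-p$ throughout $\mathcal P(\mathcal G)$.
* $\mathcal L_n$ is the infimum of the $\ell$ for which some interval has coverage at least $1-p$ throughout $\mathcal P$, and has length at most $\ell$ with probability at least $1-p$ throughout $\mathcal P(\mathcal G)$.

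The first takes the restriction on profiles on trust. The second must remain valid when the restriction fails.

**Theorem 3.2.** *Let $L\ge n^{1+c}$ for some $c>0$, and let $M$ be sufficiently large given $\mu$ and $f$. Then, as $n\to\infty$,*

$$\mathcal E_n\asymp\omega(1/n),\qquad\mathcal L_n\asymp\omega(\sqrt L/n).$$

*The second rate is attained by (2.2) with one function $b_1$ chosen from $(\mu,f,\mathcal G,\eta)$. Both lower bounds hold even if $f$ is known and fewer than $L/2$ instruments are invalid.*

The lower bounds cover all procedures, including those that use nonlinear functions of every instrument. Verifying the restriction on profiles, rather than assuming it, reduces the sample size from $n$ to $n/\sqrt L$.

If $\mathcal G$ contains a positive multiple of $f$, then $\mathcal E_n$ does not tend to zero. So for $L\ge n^{1+c}$, eigenvalue and moment bounds together with a valid majority do not ensure consistency, whatever the bounded first stage.

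**Corollary 3.2.** *Under the conditions of Theorem 3.2, $\mathcal L_n\to0$ if and only if*

$$L=o(n^2)\qquad\text{and}\qquad f\notin\operatorname{span}\mathcal G^+ .$$

*Suppose these conditions hold. Take any fixed sequence $b_1,b_2,\dots$ with $|b_k|\le1$ and dense span in $L^2(\mu)$, and let $m=\lfloor\sqrt L\rfloor$. Then $\varrho\to0$ uniformly over $\mathcal P(\mathcal G)$.*

A single interval, built without knowledge of $f$ or $\mathcal G$, therefore shrinks on every such class on which any valid interval does. The span need not be finite dimensional. For example, on an interval, $\mathcal G$ may be a ball of functions with Lipschitz derivative while $f$ has a kink.

The last result concerns Algorithm 1.

**Assumption 3.** The number $m$ is fixed and $|b_k|\le1$. For constants $\tau>0$ and $M\ge1$:

(D1) Every singular value of $A$ is zero or at least $\tau$. The projector $P$ on the null space of $A$ satisfies $\|Pd\|\ge\tau$, and $E(bb^T)\succeq\tau I$.

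(D2) $|\beta|\le M$ and $\|\alpha\|\le M$. The fourth moments of $D$, of $\varepsilon$, and of $u^TZ$ for unit vectors $u$ are at most $M^4$.

(D3) $\operatorname{Var}(\varepsilon\mid Z)\ge M^{-2}$ and $\operatorname{Cov}(Z^\circ\mid X)\succeq M^{-2}I$.

If the profiles lie in a fixed finite-dimensional space that excludes $f$, then $\|Pd\|$ is bounded below once enough functions from a dense dictionary are used. The gap in the singular values is a further restriction. Neither the rank nor the null space of $A$ is assumed known.

**Theorem 3.3.** *Let $r_n=n^{-1/2}+\sqrt L/n$.*

*(i) If $L=o(n^2)$, then along every sequence of models that satisfy Assumption 3,*

$$\frac{\hat\beta-\beta}{\widehat{\mathrm{se}}}\to N(0,1)\ \text{ in distribution},\qquad\widehat{\mathrm{se}}=O_p(r_n).$$

*(ii) Let $L>s$, let $X\sim\mu$ be bounded, and let $E(bb^T)$ be nonsingular. Suppose that $f$ and some function $g$ are bounded, and that $E(bX_1),\dots,E(bX_s),E(bg),E(bf)$ are linearly independent. For small $\tau$ and large $M$, there is $c_0>0$ with the following property. For large $n$, every estimator errs by at least $c_0\min(1,r_n)$, with probability at least $1/3$, in some model that satisfies Assumption 3 and has first stage $f$.*

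In particular, root-$n$ inference is possible in this class when $L$ is any constant multiple of $n$, even if every instrument is invalid.

## 4 Conclusion

With dense direct effects and $L\ge n^{1+c}$, uniformly informative inference over the classes considered here needs a first stage that no profile can imitate. If that condition must be verified from the data, it also needs $L=o(n^2)$. These two conditions are sufficient.

The optimality statements concern rates over classes, not individual designs. The interval (2.2) needs the bound $M$, and its constants are conservative. With a generic dictionary it shrinks whenever possible, but we have not shown that it attains the optimal rate for every $\mathcal G$ at once. We have not studied numerical performance.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

Let $A_k$ be column $k$ of $A$, so that $\|A_k\|\le M$. The vectors $\zeta_{ik}=b_k(X_i)Z_i-A_k$ are centered, with covariance at most $M^2I$. Write $\bar\zeta_k$ for their average over $i$. Then

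$$\widehat K_{kl}-K_{kl}=A_k^T\bar\zeta_l+A_l^T\bar\zeta_k+\Delta_{kl},\qquad\Delta_{kl}=\frac1{n(n-1)}\sum_{i\ne i'}\zeta_{ik}^T\zeta_{i'l}.$$

Terms of $\Delta_{kl}$ from different unordered pairs are uncorrelated, and $E(\zeta_{ik}^T\zeta_{i'l})^2\le M^4L$. Hence

$$E\Delta_{kl}^2\le\frac{2M^4L}{n(n-1)}\le4M^4\eta^2 .$$

Also $E(A_k^T\bar\zeta_l)^2\le M^4/n$. These two bounds prove the claim for fixed $m$.

Let $P_A$ project onto the columns of $A$. Define

$$S_1=\Big(\sum_{k,l}\frac{\Delta_{kl}^2}{k^2l^2}\Big)^{1/2},\qquad S_2=\sum_k\frac{\|P_A\bar\zeta_k\|^2}{k^2},$$

$$S_3=\sum_k\frac{(\hat y-\beta\hat d-A^T\alpha)_k^2}{M^2k^2},\qquad S_4=\sum_k\frac{(\hat d-d)_k^2}{k^2}.$$

We have $\sum k^{-2}\le2$, $\operatorname{rank}P_A\le\sqrt L$ and $1/n\le\eta$. The four expectations are therefore at most $4M^2\eta$, $2M^2\eta$, $4M^2\eta$ and $2M^2\eta$. By Markov's inequality, $S_1+2S_2+S_3+S_4\le\lambda$ with probability at least $1-p$.

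The Cauchy–Schwarz inequality gives

$$|w^T(\widehat K-K)w|\le2\|Aw\|(S_2\,w^T\Pi w)^{1/2}+S_1w^T\Pi w\le\tfrac12\|Aw\|^2+(S_1+2S_2)\,w^T\Pi w .$$

The other two bounds follow from $S_4$ and $S_3$ in the same way. ∎

### 5.2 Proof of Theorem 3.1 and Corollary 3.1

Put $V=K+\lambda\Pi$ and work on the event of Lemma 3.1. There $V\preceq\widehat V\preceq5V$, and for all $w$,

$$|w^T(\hat y-\beta\hat d)|\le M(w^TKw)^{1/2}+M(\lambda w^T\Pi w)^{1/2}\le M(2w^T\widehat Vw)^{1/2}.$$

Hence $\beta\in\mathrm{CI}$.

For the length we may assume $d\ne0$. Take $t\in\mathrm{CI}$ and $w$ with $w^Td=1$, and put $v=(w^TVw)^{1/2}$. Since both $t$ and $\beta$ lie in CI,

$$|t-\beta|\,|w^T\hat d|\le2\sqrt{10}\,Mv .$$

Moreover $|w^T\hat d-1|\le v$. If $v\le1/2$, it follows that $|t-\beta|\le13Mv$. Otherwise $|t-\beta|\le2M\le4Mv$. The minimum of $v$ over $w$ is $(d^TV^{-1}d)^{-1/2}$, which proves the theorem.

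For the corollary, call a block good for $S$ if the conclusion of the theorem holds in it. By Hoeffding's inequality, more than half of the blocks are good for every $S$, except with probability at most $L^se^{-q/8}\le p$. On that event $\beta$ is kept, and every kept value lies in a good interval for each $S$. ∎

### 5.3 An Indistinguishability Lemma

The following lemma shows that the data reveal only finitely many moments of a hidden covariance. The treatment effect will depend on its inverse.

**Lemma 5.1.** *Fix $c>0$, put $J=\lceil1/c\rceil$, and let $B\ge n^{1+c}$. Fix a $k\times k$ matrix $0\preceq R\preceq I$ and vectors $a,a^\circ\in\mathbb R^k$ such that $\|a\|=1$ and $a^TR^ja^\circ=0$ for $0\le j\le2J+1$. Let $e\in\mathbb R^n$ be deterministic, with $\|e\|^2\le Cn$ and $\|e\|^2\|a^\circ\|^2\le\kappa\sqrt B$ for some $\kappa\le1$. Put*

$$H=(za^T+ea^{\circ T}+\Xi R^{1/2})V^T+N .$$

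*Here $z\in\mathbb R^n$, $\Xi\in\mathbb R^{n\times k}$, $N\in\mathbb R^{n\times B}$ and $\sqrt B\,V\in\mathbb R^{B\times k}$ have independent standard normal entries. Then the law of $(z,H)$ is within $C\kappa+o(1)$ in total variation of a law that depends only on $n$, $B$, $e$ and the moments $a^TR^ja$, $j\le2J+1$. The $o(1)$ term is uniform in $e$.*

**Proof.** *Step 1: initial rotation.* Write $H=WV^T+N$. Rotate the rows, as a function of $(z,e)$, so that $z$ becomes $(\|z\|,0,\dots,0)$ and $e$ becomes $(e_\parallel,e_\perp,0,\dots,0)$. Since $e_\parallel=e^Tz/\|z\|=O_p(1)$, the first two rows of $W$ are

$$w_1=\sqrt n\,a+O_p(1),\qquad w^\circ=e_\perp a^\circ+O_p(1).$$

The other rows are independent $N(0,R)$. Set the second row of $H$ aside. We will apply the column rotations below to it, but we do not condition on it until Step 4.

*Step 2: one elimination.* Consider a matrix $WV^T+N$ with $q$ columns. Condition on the first row $w$ of $W$, and suppose that the rows of $V$ are independent $N(0,T)$, independent of $W$. The first row $h$ of the matrix is $N(0,\sigma^2I_q)$, with $\sigma^2=1+w^TTw$.

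Rotate the columns so that $h$ becomes $(\|h\|,0,\dots,0)$. Given $h$, the rotated rows of $V$ are independent and normal, with covariance $T-Tww^TT/\sigma^2$. The first has mean $\|h\|Tw/\sigma^2$, and the others have mean zero. The noise in the remaining rows is still standard normal. Deleting the first row and transposing gives a matrix of the same form, with the roles of $W$ and $V$ exchanged.

*Step 3: iteration.* Perform $2J$ eliminations, and index $w$, $h$ and $\sigma$ by the step $j$. Put $\gamma=n/B$. For odd $j$, let $u_j=w_j/\sqrt n$ and write the covariance $T$ as $T_j/B$. For even $j$, let $u_j=w_j/\sqrt\gamma$ and write the covariance as $T_j$. Thus $T_1=I$, $T_2=R$ and $u_1=a+O_p(n^{-1/2})$.

The dimension of $h_j$ is $B-O(1)$ for odd $j$ and $n-O(1)$ for even $j$. Step 2 gives

$$\sigma_j^2=1+\gamma u_j^TT_ju_j,\qquad T_{j+2}=T_j-\frac{\gamma T_ju_ju_j^TT_j}{\sigma_j^2},\qquad u_{j+1}=\frac{c_jT_ju_j}{\sigma_j}+O_p(n^{-1/2}),$$

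where $c_j=1$ for odd $j$ and $c_j=\sqrt\gamma$ for even $j$. Throughout, $0\preceq T_j\preceq I$.

Use bars for the deterministic recursion without the $O_p$ terms. Its maps are Lipschitz on bounded sets, uniformly in $\gamma\le1$. Hence

$$u_j-\bar u_j=O_p(n^{-1/2}),\qquad\sigma_j^2-\bar\sigma_j^2=O_p(\gamma n^{-1/2})=o_p(B^{-1/2}).$$

For variances at least one, the total variation distance between $N(0,\sigma^2I_q)$ and $N(0,\bar\sigma^2I_q)$ is at most $\sqrt q\,|\sigma^2-\bar\sigma^2|$. So the conditional law of $h_j$ is within $o_p(1)$ of $N(0,\bar\sigma_j^2I)$.

Note that $\bar T_{j+2}=\bar T_j-\gamma c_j^{-2}\bar u_{j+1}\bar u_{j+1}^T$. By induction, each $\bar u_j$ with $j\le2J+1$ is a linear combination of $a,Ra,\dots,R^Ja$. Its coefficients, and the numbers $\bar\sigma_j$, depend only on $\gamma$ and the stated moments. In particular $\bar u_j^Ta^\circ=0$. Finally $\|\bar u_{2J+1}\|\le\gamma^{J/2}\le n^{-1/2}$, so $w_{2J+1}=O_p(1)$.

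*Step 4: the remaining entries.* In the $J$ deleted columns, the row that was set aside has independent unit normal noise and means

$$w^{\circ T}w_j=\sqrt\gamma\,\{e_\perp a^\circ+O_p(1)\}^T\{\bar u_j+O_p(n^{-1/2})\}=O_p(\sqrt\gamma),\qquad j\text{ even}.$$

The conditional law of these entries is therefore within $o_p(1)$ of pure noise.

Append the rest of that row to the remaining matrix, and absorb the contraction $T_{2J+1}^{1/2}$ into $W$. The result has the form $WV^T+N$, with at most $B$ columns and independent $N(0,I/B)$ rows of $V$. Conditionally, $W$ has two fixed rows, whose squared norms sum to at most $2\kappa\sqrt B+O_p(1)$. Its other rows form a matrix $W_*$ of independent centered normal vectors with covariance at most $I$.

Condition $W_*$ on $\|W\|_F^2\le Cn$, an event whose probability tends to one. Let $\widetilde W$ be an independent copy with the same fixed rows. The second moment of the likelihood ratio against pure noise is at most

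$$E\det\left(I-B^{-2}W^T\widetilde W\widetilde W^TW\right)^{-B/2}\le Ee^{\|W^T\widetilde W\|_F^2/B}\le e^{8\kappa^2+o_p(1)}\,Ee^{2\|W_*^T\widetilde W_*\|_F^2/B}.$$

The first inequality holds because $\|W^T\widetilde W\|=O(n)=o(B)$. In the last expectation, remove the conditioning on $W_*$ at the cost of a factor $1+o(1)$. Given $\widetilde W_*$, the $k^2$ entries of $W_*^T\widetilde W_*$ are then centered normal with variance $O(n)=o(B)$. That expectation therefore tends to one, and this block is within $C\kappa+o_p(1)$ of pure noise.

*Step 5: conclusion.* The pair $(z,H)$ can be recovered from $z$, the vectors $h_j$ and the entries of Step 4, by a map that depends only on $e$. The total variation distance of their joint law from a product law is at most the sum of the expected distances of the successive conditional laws. By convexity, this remains true when we also condition on latent variables. Steps 3 and 4 bound that sum by $C\kappa+o(1)$. ∎

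### 5.4 Proof of Theorem 3.2

**Upper bounds.** Let $\zeta=1/n$ or $\zeta=\eta$, and write $\omega=\omega(\zeta)>0$. The case $\omega=1$ is trivial. Otherwise $2\omega f$ lies outside the convex set $\mathcal G^++\{e:\|e\|_\mu\le\sqrt\zeta\}$, which has nonempty interior. By separation there is $W$ with $\|W\|_\mu=1$ and

$$\sup_{g\in\mathcal G^+}\langle W,g\rangle+\sqrt\zeta\le2\omega\langle W,f\rangle .$$

In $\mathcal P(\mathcal G)$, the supremum is at least $\|E\{W(X)Z\}\|$.

For $\zeta=1/n$, the estimator $n^{-1}\sum_iW(X_i)Y_i/\langle W,f\rangle$ has bias and standard deviation at most $C\omega$. For $\zeta=\eta$, apply Theorem 3.1 with $m=1$ and $b_1=W$. Assumption 1 holds throughout $\mathcal P$ by (C2), and $\varrho\le C\omega$ on $\mathcal P(\mathcal G)$.

**Lower bound for $\mathcal L_n$.** Choose $t\in[\omega(\eta)/2,1]$ such that

$$tf(x)=v^Tx+g(x)+e(x),\qquad\|v\|\le1,\quad g\in\mathcal G,\quad\|e\|_\mu^2\le\eta .$$

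The function $e$ is bounded by a constant. Put $B=\lfloor L/3\rfloor$, so that $B\ge n^{1+c/2}$ for large $n$. Let $J=\lceil2/c\rceil$ and $q=2J+2$.

*Step 1: matching moments.* For $i=0,\dots,q$, let $\pi_i=2^{-q}\binom qi$. Put $R=\operatorname{diag}(i/q)$ and $\Omega=(I+R)^{-1}$. We have $\sum_i(-1)^i\pi_i(i/q)^j=0$ for $j<q$, whereas

$$\Delta:=\sum_i\frac{(-1)^i\pi_i}{1+i/q}=2^{-q}\int_0^\infty e^{-r}(1-e^{-r/q})^q\,dr>0 .$$

Let $\theta_0=\sum_i\pi_i/(1+i/q)$. For $0\le\delta\le1/2$, define

$$a_i=\{\pi_i(1+\delta(-1)^i)\}^{1/2},\qquad a_i^\circ=-\frac{\delta(-1)^i\pi_i}{(2+\theta_0)a_i}.$$

Then $\|a\|=1$ and $\|a^\circ\|\le\delta$. For $j<q$, the moment $a^TR^ja$ does not depend on $\delta$, and $a^TR^ja^\circ=0$. On the other hand,

$$a^T\Omega a=\theta_0+\delta\Delta,\qquad a^T\Omega a^\circ=-\frac{\delta\Delta}{2+\theta_0}. \tag{5.1}$$

*Step 2: the models.* Fix $V\in\mathbb R^{B\times(q+1)}$ with $\|V^TV-I\|\le1/2$. Let $z,z_0,\nu,\xi$ be standard normal scalars, and let $\Xi,N$ be standard normal vectors. All are independent of each other and of $X\sim\mu$. The vector $Z^\circ$ consists of

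$$Z_0=g(X)+z+z_0,\qquad H=V\{az+a^\circ e(X)+R^{1/2}\Xi\}+N,$$

padded with independent standard normal coordinates. Put

$$\Omega_V=V^T(I+VRV^T)^{-1}V=\{(V^TV)^{-1}+R\}^{-1}.$$

Normal conditioning gives

$$E(z\mid Z)=\frac{Z_0+a^TV^T(I+VRV^T)^{-1}H}{2+a^T\Omega_Va}-\phi(X;\Omega_V),\qquad\phi(x;\Omega)=\frac{g(x)+(a^T\Omega a^\circ)e(x)}{2+a^T\Omega a}.$$

Let $\psi_V=\phi(\cdot\,;\Omega_V)-\phi(\cdot\,;\Omega)$, so that $\sup|\psi_V|\le C\|V^TV-I\|$. Define

$$D=f(X)+\xi,\qquad Y=z+\frac{g(X)}{2+\theta_0}+\psi_V(X)+\nu .$$

By (5.1), $E(Y\mid Z)$ is a linear function of $(Z_0,H)$ plus

$$c_\delta\{g(X)+e(X)\}=c_\delta tf(X)-c_\delta v^TX,\qquad c_\delta=\frac{\delta\Delta}{(2+\theta_0)(2+\theta_0+\delta\Delta)} .$$

Thus (2.1) holds exactly, with $\beta=c_\delta t$. The vector $\alpha$ has bounded norm and at most $s+1+B<L/2$ nonzero entries.

Given $X$, the mean of $Z^\circ$ is bounded and its covariance lies between $I$ and $CI$. Together with (C1), this gives Assumption 2 for large $M$. When $\delta=0$, we have $\beta=0$, and the profiles of unit combinations of $Z^\circ$ lie in $[-1,1]\,g$. That model belongs to $\mathcal P(\mathcal G)$.

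*Step 3: the mixtures are close.* Draw $V$ with independent $N(0,1/B)$ entries, conditioned on $\|V^TV-I\|\le1/2$. Let $\mathbb Q_\delta$ be the resulting law of the sample.

Since $E\|V^TV-I\|^2\le C/B$ and $Y$ contains the independent noise $\nu$, deleting $\psi_V$ changes $\mathbb Q_\delta$ by $O(\sqrt{n/B})=o(1)$ in total variation. Removing the conditioning on $V$ then costs $o(1)$.

After these changes, $(Y,D,Z_0)$ is generated from $(X,z)$ in the same way for every $\delta$. By Chebyshev's inequality, $\sum_ie(X_i)^2\le2\sqrt L\le4\sqrt B$ with probability tending to one. Apply Lemma 5.1 to $\delta$ and to $0$, conditionally on the $X_i$, with $\kappa=4\delta^2$. The two reference laws coincide, so

$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_\delta)\le C\delta^2+o(1)\le1/5$$

for a small fixed $\delta>0$ and large $n$.

An interval that is valid over $\mathcal P$ therefore contains both $0$ and $c_\delta t$ with $\mathbb Q_0$-probability at least $1-2p-1/5>p$. Since $\mathbb Q_0$ is a mixture over $\mathcal P(\mathcal G)$, we obtain $\mathcal L_n\ge c_\delta\,\omega(\eta)/2$.

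**Lower bound for $\mathcal E_n$.** Repeat the construction with $t\ge\omega(1/n)/2$ and $\|e\|_\mu^2\le1/n$. This time take $a^\circ=0$ and add $c_\delta e(X)$ directly to $Y$. Again $\beta=c_\delta t$, and now all the models lie in $\mathcal P(\mathcal G)$.

Deleting the added term costs at most $c_\delta^2/2$ in KL divergence. So $\mathrm{TV}(\mathbb Q_0,\mathbb Q_\delta)\le1/5$ for small $\delta$ and large $n$. No estimator can then have error below $c_\delta t/2$ with probability $3/4$ under both mixtures. ∎

### 5.5 Proof of Corollary 3.2

Since $\omega(\eta)\ge\min(1,\sqrt\eta/\|f\|_\mu)$, it is necessary that $\eta\to0$. The set $\mathcal G^+$ is closed, being the sum of a compact set and a closed set. Hence

$$\omega(\eta)\downarrow\sup\{t\in[0,1]:tf\in\mathcal G^+\}\qquad\text{as }\eta\downarrow0 .$$

Because $\mathcal G^+$ is convex and symmetric, this limit is zero exactly when $f\notin\operatorname{span}\mathcal G^+$.

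In that case, fix $\delta>0$. The separation argument of Section 5.4 gives $W$ with $\langle W,f\rangle=1$ and $\sup_{g\in\mathcal G^+}\langle W,g\rangle<\delta$. Since $\mathcal G^+$ is bounded and the dictionary has dense span, we may take $W=w^Tb$ for a fixed, finitely supported $w$. Uniformly over $\mathcal P(\mathcal G)$, for large $n$,

$$\varrho\le13M(\delta^2+\lambda w^T\Pi w)^{1/2}\to13M\delta .$$

As $\delta$ is arbitrary, the claim follows. ∎

### 5.6 Proof of Theorem 3.3

**Part (i).** Let $r=\operatorname{rank}A$. Lemma 3.1 gives $\|\widehat K-K\|=o_p(1)$. By the gap in (D1), $U$ has $r$ columns with probability tending to one, and $UU^T=I-P+o_p(1)$.

Condition on the first half of the sample, and put $G=E(bQ^T)=A^T\widehat\Gamma$. The entries of $A^T(\widehat A-A)$ have mean zero and variance $O(1/n)$. Hence $G=KU+O_p(n^{-1/2})$. With probability tending to one, all $r$ singular values of $G$ exceed $\tau^2/2$.

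The columns of $G$ lie in the $r$-dimensional range of $A^T$, so they span that range exactly. Thus $A^T\alpha=G\theta$ for some bounded $\theta$. Put

$$u=\alpha-\widehat\Gamma\theta,\qquad\rho=Y-D\beta-Q^T\theta=\varepsilon+Z^Tu,\qquad v^2=1+\|u\|^2 .$$

Then $E(b\rho)=A^Tu=0$.

We have $E\|\widehat A\|_F^2\le C(1+L/n)$, so $\|\widehat\Gamma\|$ and $v$ are $O_p(\sqrt n\,r_n)$. The $s$ rows of $\widehat A$ that correspond to $X$ are $O_p(1)$. So are the corresponding entries of $u$. Write $u^\circ$ for its other entries.

On the second half, $\widehat G-G=O_p(r_n)=o_p(1)$ and $\hat d-d=o_p(1)$. By (D1), the matrix $(d,G)$ has smallest singular value bounded away from zero. Therefore $\hat w=w+o_p(1)$, where $w=Pd/\|Pd\|^2$.

Let $\bar g=n_2^{-1}\sum_ib_{(i)}\rho_i$, which is $O_p(v/\sqrt n)$. Since $\hat y=\hat d\beta+\widehat G\theta+\bar g$,

$$\hat\beta-\beta=\hat w^T\bar g=w^T\bar g+o_p(v/\sqrt n),\qquad\hat\theta-\theta=O_p(v/\sqrt n).$$

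By (D1) and (D3),

$$\sigma^2:=E\{(w^Tb)^2\rho^2\}\ge M^{-2}\tau\|w\|^2(1+\|u^\circ\|^2),$$

so $v/\sigma=O_p(1)$. By (D2), $E\{(w^Tb)^4\rho^4\}\le Cv^4$. Lyapunov's theorem gives $\sqrt{n_2}(\hat\beta-\beta)/\sigma\to N(0,1)$.

The fitted residuals $\hat\rho_i$ satisfy

$$n_2^{-1}\sum_i(\hat\rho_i-\rho_i)^2=O_p\{(v^2/n)(1+\|\widehat\Gamma\|^2)\}=o_p(v^2).$$

Together with $\hat w=w+o_p(1)$ and the fourth moment bound, this gives $n_2\widehat{\mathrm{se}}^{\,2}/\sigma^2\to1$ in probability. Finally $\sigma\le Cv$, so $\widehat{\mathrm{se}}=O_p(r_n)$.

**Part (ii).** Let $B=L-s$ and $g_t=g-tf$. Fix $v\in\mathbb R^B$ with $\|v\|^2\in[1/2,2]$. With independent standard normal $z,N,\nu,\xi$, all independent of $X$, set

$$Z^\circ=v\{z+g_t(X)\}+N,\qquad D=f(X)+\xi,\qquad Y=z+\tfrac12g(X)+\psi_v(X)+\nu,$$

where $\psi_v=\{\|v\|^2/(1+\|v\|^2)-1/2\}\,g_t$. Then

$$E(Y\mid Z)=\frac{v^TZ^\circ}{1+\|v\|^2}+\frac t2f(X),$$

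so $\beta=t/2$. Here $A^T=\big(E(bX^T),\ E(bg_t)v^T\big)$. By the linear independence hypothesis, Assumption 3 holds for all small $t$, provided $\tau$ is small and $M$ is large.

First suppose that $B\ge C_0n$, with $C_0$ a large constant. Draw $v\sim N(0,I/B)$, conditioned on the norm restriction. As in Section 5.4, deleting $\psi_v$ and removing the conditioning costs at most $C\sqrt{n/B}+o(1)$ in total variation.

Given all $(X_i,z_i)$, the $B$ columns of instrument data are then independent $N(0,I+h_th_t^T/B)$, where $h_t=(z_i+g_t(X_i))_{i\le n}$. Nothing else depends on $t$. For covariance matrices $\Sigma_0,\Sigma_1\succeq I$, the sum of the two KL divergences between the centered normal laws is

$$\tfrac12\operatorname{tr}\{(\Sigma_1-\Sigma_0)\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}\}\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2 .$$

The divergence between the mixtures for $t$ and $0$ is therefore at most

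$$\frac{E\|h_th_t^T-h_0h_0^T\|_F^2}{2B}\le\frac{Cn^2t^2}{B}.$$

Take $t=c_1\min(1,\sqrt L/n)$ with $c_1$ small. The original mixtures are then within $1/3$ in total variation. Every estimator errs by at least $t/4$ with probability at least $1/3$ under one of them. In this range $t\asymp\min(1,r_n)$.

If $B<C_0n$, then $r_n\asymp n^{-1/2}$. Take $t=0$ and a fixed unit vector $v$. Compare that model with the one obtained by adding $c_1n^{-1/2}f(X)$ to $Y$. The effects differ by $c_1n^{-1/2}$, and the KL divergence is $c_1^2\|f\|_\mu^2/2$. For small $c_1$, the same two-point argument completes the proof. ∎
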